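# ACCELERATING BREGMAN OPERATOR SPLITTING BY PENALTY CONTINUATION: LIPSCHITZ REGULARIZERS UNDER GROWTH CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bregman operator splitting is a linearized alternating direction method for minimizing $\phi(Bu)+H(u)$. With variable stepsizes and a fixed penalty, its averaged iterates are known to have objective error $\mathcal O(1/k)$. This paper analyzes the iteration when the penalty $\rho_k$ also varies. The problem is assumed convex and solvable, $\phi$ is Lipschitz, each step passes a standard descent test, and the proximal term is at most a fixed multiple of the penalty. Suppose that neither the penalty nor the proximal term grows by more than a factor $\tau\le 17/16$ in one iteration. Then, however they are chosen, every iterate has objective error at most $\omega+c/\rho_k$, where the bias $\omega$ is an explicit function of $\tau-1$ determined by the growth of the objective.

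For a sharp minimum with condition number $\kappa$, the bias vanishes for a suitable initial penalty and $\tau-1$ of order $1/\kappa$. Geometric growth of the penalty then gives the convergence factor $1-c/\kappa$. On an explicit example, no rule with bounded parameters has a factor below $\sqrt{1-\kappa^{-2}}$. For growth of order $p\ge2$ and a budget of $K$ iterations, the choice $\tau=K^{2/K}$ gives the last iterate an error $\mathcal O((\log K/K)^{p/(p-1)})$, without knowledge of $p$. With a bounded penalty, the worst-case error is at least of order $1/K$. No averaging, momentum, or restart is used, and the order of the bias cannot be improved.

**Key words.** nonsmooth convex optimization, Bregman operator splitting, ADMM, continuation, nonergodic convergence, sharp minima

**AMS subject classifications.** 65K10, 65K15, 90C25

## 1. Introduction.

This paper determines the effect of a growing penalty on Bregman operator splitting for the problem

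$$\min_{u\in\mathbb C^N}\ F(u):=\phi(Bu)+H(u)+h(u). \tag{1.1}$$

Throughout, $B$ is an $l\times N$ matrix, $\phi$ is convex and Lipschitz with constant $G>0$, $H$ is convex and differentiable, and $h$ is closed, proper, and convex. The solution set $X^*$ is assumed nonempty, and $F^*$ is the optimal value. The motivating case is total variation image reconstruction, where $B$ is a discrete gradient, $\phi$ is a positive multiple of a sum of Euclidean norms, and

$$H(u)=\tfrac12\|Au-f\|^2,\qquad h=0. \tag{1.2}$$

The term $h$ is included so that the results also cover the classical alternating direction method of multipliers (ADMM).

These methods work with the constrained form

$$\min\ \Phi(u,w):=\phi(w)+H(u)+h(u)\quad\text{subject to}\quad Bu=w. \tag{1.3}$$

Bregman operator splitting (BOS) [21] applies ADMM with a penalty $\rho$ to (1.3), after replacing $H$ by its linearization plus a proximal term of weight $\delta$. In the variable stepsize version BOSVS [6], the weight $\delta_k$ comes from a Barzilai–Borwein estimate and a line search, while $\rho$ stays fixed. Hager, Yashtini, and Zhang [10] proved that the mean of $k$ BOSVS iterates has objective error $\mathcal O(1/k)$. Under a condition which implies quadratic growth of $F$, they also bounded its distance to the solution by $\mathcal O(1/\sqrt k)$. The objective rate is the one already known for a fixed stepsize. This leaves open whether a choice of parameters can make the same iteration faster in order of magnitude.

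BOSVS contains a safeguard that multiplies a lower bound for $\delta_k$ by a number $\tau$ slightly larger than 1. The analysis in [10] relies on this happening only finitely often. We ask what happens when such a factor is applied to the penalty, possibly in every iteration.

Geometric growth of the penalty, known as continuation, is common in practice, but it lies outside the usual convergence theory. That theory requires summable changes in the penalty [11], an upper bound on it [16], or $\sum 1/\rho_k=\infty$ [15]; see [12] for a recent account of adaptive rules. When $\sum1/\rho_k<\infty$, one can still prove that the iterates converge [5], but the limit need not be a solution [15]. We bound the resulting error.

The main result, Theorem 5.1, states that

$$F(u^k)-F^*\ \le\ \omega\big(12(\tau-1)\sqrt Z\big)+\frac{2Z}{\rho_k}\qquad\text{for every }k\ge1. \tag{1.4}$$

Here $Z=\rho_0^2R^2+25G^2$, the number $R$ is the initial distance to a solution, and

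$$\omega(\varepsilon)=\sup_u\ \{\varepsilon\,\mathrm{dist}(u,X^*)-(F(u)-F^*)\},$$

with distances measured in a norm defined in section 2. The hypotheses are conditions (C1)–(C3) of section 3. The essential one is that the penalty and the proximal term grow by at most the factor $\tau\le17/16$ per iteration. Subject to these conditions, the parameters may depend on the iterates, may be unbounded, and may fall abruptly and infinitely often.

The consequences of (1.4), and the corresponding lower bounds, are as follows.

1. *Sharp minima.* Suppose that $F-F^*\ge\mu\,\mathrm{dist}(\cdot,X^*)$ and $\rho_0R\le G$, and let $\kappa=G/\mu$ be large. For a suitable $\tau-1$ of order $1/\kappa$, the first term in (1.4) is zero. Continuation then reaches the exact optim value with convergence factor $1-c/\kappa$, although $\sum1/\rho_k<\infty$. On an explicit problem, no rule with bounded parameters has a factor below $\sqrt{1-\kappa^{-2}}$. On that problem the faster rate requires exponential growth of the parameters.

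2. *Growth of order $p\ge2$.* Given a budget of $K$ iterations, continuation with $\tau=K^{2/K}$ yields the error $\mathcal O((\log K/K)^{p/(p-1)})$. Neither $p$ nor the growth constant is needed. For Lipschitz $\phi$ and the hypotheses of [10, Thm. 5.3], the objective error is $\mathcal O(\log^2K/K^2)$ and the distance to the solution is $\mathcal O(\log K/K)$. With a bounded penalty, no stepsize rule and no averaging improves on $1/K$ in the worst case.

3. *The bias.* For $p>1$, the order $(\tau-1)^{p/(p-1)}$ of the first term in (1.4) is attained. For sharp minima, the threshold on $\tau-1$ is correct up to an absolute constant.

The closest earlier work is that of Xu, Liu, Lin, and Yang [19]. They obtain the same exponents by running ADMM in stages, restarting each stage from the average of the previous one, and doubling the penalty. Restarts also give these rates for primal-dual methods under sharpness conditions [1, 2, 7]. In [2] they improve the dependence on a condition number from quadratic to linear. We do not claim better exponents than these schemes. The new points are that the unmodified iteration attains them at its last iterate, that one estimate covers every rule satisfying (C1)–(C3), and that the lower bounds hold for adaptive rules.

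For fixed parameters and general convex problems, the last-iterate rate of ADMM is essentially $1/\sqrt k$ [8]. Momentum combined with an increasing penalty improves this to $\mathcal O(1/k)$ [14, 18], and a known strong convexity modulus permits $\mathcal O(1/k^2)$ estimates [4, 18]. For subgradient methods, geometrically decreasing steps on sharp problems go back to work such as [9], and adaptation to unknown growth within a fixed budget appears in [13].

Our proof compares the iterates with a moving convex combination of earlier iterates. This device is taken from the analysis of the subgradient method by Zamani and Glineur [20]. A moving comparison point is also used in [17] for Douglas–Rachford splitting with a smooth term. We add two ingredients. First, the constraint residual of the comparison point telescopes, so it is much smaller than that of the iterate. Second, the comparison point is drawn toward $X^*$ in each iteration, which has the effect of a restart carried out only in the proof.

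Section 2 collects the growth inequalities, and section 3 states the algorithm. Section 4 derives two properties of the iterates, which are used in section 5 to prove (1.4). Section 6 gives the lower bounds.

**Notation.** A superscript $\mathsf T$ is the conjugate transpose. We regard $\mathbb C^n$ as a real space with inner product $\langle x,y\rangle=\mathrm{Re}\,x^{\mathsf T}y$ and norm $\|\cdot\|$, and subgradients refer to this inner product. For Hermitian $P\succeq0$, we write $\|u\|_P^2=\langle u,Pu\rangle$. The residual of a pair $x=(u,w)$ is $r(x)=w-Bu$. The feasible pair associated with $u$ is $\hat u=(u,Bu)$, so that $\Phi(\hat u)=F(u)$.

## 2. Some growth inequalities.

Fix a Hermitian matrix $Q\succeq0$ such that $Q+B^{\mathsf T}B$ is positive definite, and define

$$[x]^2=\|u\|_Q^2+\|w\|^2\quad\text{for }x=(u,w),\qquad d(u)=\min_{v\in X^*}\,[\hat u-\hat v].$$

Since $u\mapsto[\hat u]$ is a Hilbert norm, the minimum is attained. For $\varepsilon>0$, let

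$$\omega(\varepsilon)=\sup_{u\in\mathbb C^N}\{\varepsilon d(u)-(F(u)-F^*)\}\in[0,\infty].$$

By definition,

$$\varepsilon d(u)\le F(u)-F^*+\omega(\varepsilon)\quad\text{for all }u. \tag{2.1}$$

Inequalities of this form are called approximate sharpness conditions in [1, 7].

We say that $F$ has *growth of order* $p\ge1$ if there are $\mu,r_0>0$ such that

$$F(u)-F^*\ge\mu\,d(u)^p\quad\text{whenever }d(u)\le r_0. \tag{2.2}$$

The minimum is *sharp* when $p=1$.

**PROPOSITION 2.1.** *If (2.2) holds, then*

$$F(u)-F^*\ge\mu r_0^{p-1}d(u)\quad\text{whenever }d(u)\ge r_0. \tag{2.3}$$

*For $0<\varepsilon\le\mu r_0^{p-1}$, we have $\omega(\varepsilon)=0$ if $p=1$, and $\omega(\varepsilon)\le(\varepsilon^p/\mu)^{1/(p-1)}$ if $p>1$.*

*Proof.* Let $d(u)\ge r_0$, let $v\in X^*$ be nearest to $u$, and set $t=r_0/d(u)$. The point $u'=v+t(u-v)$ satisfies $d(u')=r_0$. By convexity,

$$\mu r_0^p\le F(u')-F^*\le t(F(u)-F^*),$$

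which is (2.3). Hence such points make no positive contribution to $\omega(\varepsilon)$.

A point with $d(u)\le r_0$ contributes at most $\varepsilon d(u)-\mu d(u)^p$. This is nonpositive when $p=1$. When $p>1$, it is at most $\varepsilon d(u)$, and it is positive only if $d(u)<(\varepsilon/\mu)^{1/(p-1)}$. $\square$

**PROPOSITION 2.2.** *Assume (1.2). Let $u^*\in X^*$ and $w^*=Bu^*$, and let $b^*$ be a multiplier, so that $-b^*\in\partial\phi(w^*)$ and $\nabla H(u^*)=B^{\mathsf T}b^*$.*

1. *If $A$ is injective, then $X^*=\{u^*\}$ and (2.2) holds with $p=2$.*
2. *The same is true if the null spaces of $A$ and $B$ meet only at $0$ and, for some $c>0$ and all $w$ near $w^*$,*
$$\phi(w)-\phi(w^*)+\langle b^*,w-w^*\rangle\ge c\|w-w^*\|^2.$$
3. *If these null spaces meet only at $0$ and $\phi(Bu)$ is a positive multiple of the discrete total variation, then (2.2) holds for some $p\ge2$.*

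Part 2 contains the hypotheses of [10, Thm. 5.3].

*Proof.* Parts 1 and 2 follow from the identity

$$F(u)-F^*=\tfrac12\|A(u-u^*)\|^2+\big\{\phi(Bu)-\phi(w^*)+\langle b^*,Bu-w^*\rangle\big\},$$

in which the expression in braces is nonnegative.

In part 3, $F$ is coercive and semialgebraic. Thus $F-F^*$ and $d$ are continuous semialgebraic functions with the same zeros on the compact semialgebraic set $\{d\le1\}$. For such functions, the Łojasiewicz inequality [3, Cor. 2.6.7] gives $d^p\le c(F-F^*)$ on that set, for some $c>0$ and integer $p\ge1$. Since $d\le1$ there, $p$ can be increased. $\square$

## 3. BOS with a variable penalty.

Algorithm 1 is the iteration to be analyzed.

> **ALG. 1. Bregman operator splitting with a variable penalty.**
>
> **Parameters:** $\tau=1+\gamma$ with $0<\gamma\le1/16$; $\rho_0>0$; $0\preceq P_0\preceq\rho_0Q$.
>
> **Starting guess:** $u^0$, $w^0$, $b^0$ with $-b^0\in\partial\phi(w^0)$.
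>
> **For** $k=1,2,\dots$
>
> **Step 1.** Choose $\rho_k$ and a Hermitian matrix $P_k$ so that (C1)–(C3) hold.
>
> **Step 2.** Let $u^k$ minimize
> $$h(u)+\langle\nabla H(u^{k-1}),u\rangle+\tfrac12\|u-u^{k-1}\|_{P_k}^2+\tfrac{\rho_k}2\|w^{k-1}-Bu+\rho_k^{-1}b^{k-1}\|^2.$$
>
> **Step 3.** Let $w^k$ minimize $\ \phi(w)+\frac{\rho_k}2\|w-Bu^k+\rho_k^{-1}b^{k-1}\|^2$.
>
> **Step 4.** Set $b^k=b^{k-1}+\rho_k(w^k-Bu^k)$.
>
> **End For**

The conditions in Step 1 are

- **(C1)** $\ 0<\rho_k\le\tau\rho_{k-1}$ and $P_k\preceq\tau P_{k-1}$;
- **(C2)** $\ 0\preceq P_k\preceq\rho_kQ$;
- **(C3)** $\ H(u^k)\le H(u^{k-1})+\langle\nabla H(u^{k-1}),u^k-u^{k-1}\rangle+\frac12\|u^k-u^{k-1}\|_{P_k}^2$.

We assume that the minimum in Step 2 is attained. This is automatic when $P_k+\rho_kB^{\mathsf T}B$ is positive definite. When $\phi$ is a norm, $w^0=b^0=0$ is an admissible starting guess.

For (1.2) and $P_k=\delta_kI$, Steps 2–4 are the BOSVS updates without a proximal term in $w$, which is the form used in the experiments of [10]. The test (C3) becomes

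$$\|A(u^k-u^{k-1})\|^2\le\delta_k\|u^k-u^{k-1}\|^2.$$

It concerns only the step actually taken, so $\delta_kI-A^{\mathsf T}A$ may be indefinite.

By *continuation* we mean Algorithm 1 with $\rho_k=\rho_0\tau^k$. Conditions (C1)–(C3) then hold automatically in the following cases.

- **BOS:** (1.2) holds, $P_k=\delta I$ with $\delta>0$ and $\delta\ge\|A\|^2$, and $Q=(\delta/\rho_0)I$. Only the penalty changes.
- **Classical ADMM:** $H=0$ and $P_k=0$. If $B$ is injective, one may take $Q=0$.
- **Linearized ADMM:** $H=0$, $Q=cI-B^{\mathsf T}B$ with $c>\|B\|^2$, and $P_k=\rho_kQ$.

In each case they continue to hold if the penalty is capped, or if it is increased only when some test on the iterates succeeds.

## 4. Two properties of the iterates.

Let $x^k=(u^k,w^k)$ and $r^k=r(x^k)$. For a pair $x=(u,w)$, define

$$\|x\|_k^2=\|u\|_{P_k}^2+\rho_k\|w\|^2.$$

By (C1) and (C2),

$$\|x\|_k^2\le\tau\|x\|_{k-1}^2\qquad\text{and}\qquad\|x\|_k^2\le\rho_k[x]^2. \tag{4.1}$$

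The first lemma is the standard variational inequality for ADMM, written for a comparison point that need not be feasible.

**LEMMA 4.1.** *We have $\|b^k\|\le G$ for all $k\ge0$. For $k\ge1$ and every pair $x$ with $\Phi(x)<\infty$,*

$$\Phi(x^k)-\Phi(x)+\langle b^k,r^k-r(x)\rangle\le\tfrac12\|x^{k-1}-x\|_k^2-\tfrac12\|x^k-x\|_k^2+\tfrac{\rho_k}2\|r(x)\|^2. \tag{4.2}$$

*Proof.* Steps 3 and 4 give $-b^k\in\partial\phi(w^k)$, and this also holds for $k=0$. Hence $\|b^k\|\le G$.

Write $x=(u,w)$, $\Delta u=u^k-u^{k-1}$, and $\Delta w=w^k-w^{k-1}$. Since $b^k-b^{k-1}=\rho_kr^k$, monotonicity of $\partial\phi$ yields

$$\langle\Delta w,r^k\rangle\le0. \tag{4.3}$$

With $\bar b=b^k-\rho_k\Delta w$, the optimality condition in Step 2 is

$$B^{\mathsf T}\bar b-\nabla H(u^{k-1})-P_k\Delta u\in\partial h(u^k).$$

Together with (C3) and the convexity of $H$, it gives

$$(H+h)(u^k)-(H+h)(u)\le\langle\bar b,B(u^k-u)\rangle-\langle P_k\Delta u,u^k-u\rangle+\tfrac12\|\Delta u\|_{P_k}^2.$$

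Add the inequality $\phi(w^k)-\phi(w)\le-\langle b^k,w^k-w\rangle$, and substitute $B(u^k-u)=(w^k-w)-(r^k-r(x))$. It follows that the left side of (4.2) is at most

$$-\langle P_k\Delta u,u^k-u\rangle-\rho_k\langle\Delta w,w^k-w\rangle+\tfrac12\|\Delta u\|_{P_k}^2+\rho_k\langle\Delta w,r^k-r(x)\rangle.$$

This expression equals

$$\tfrac12\|x^{k-1}-x\|_k^2-\tfrac12\|x^k-x\|_k^2-\tfrac{\rho_k}2\|\Delta w\|^2+\rho_k\langle\Delta w,r^k-r(x)\rangle.$$

By (4.3) and Young's inequality, the last two terms sum to at most $\frac{\rho_k}2\|r(x)\|^2$. $\square$

We now construct the comparison points. They are used only in the analysis. Fix $u^*\in X^*$, an integer $K\ge1$, numbers $\alpha_k\in[0,1]$, and weights satisfying

$$0<\theta_0\le\theta_1\le\dots\le\theta_K\le1,\qquad\theta_0<1,\qquad\tau(1-\theta_0)\le1. \tag{4.4}$$

Set $y^0=\hat u^*$, and let $\bar u^k$ denote the first component of $y^k$. For $1\le k\le K$, let $v^k\in X^*$ be nearest to $\bar u^{k-1}$, and define

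$$z^k=(1-\alpha_k)y^{k-1}+\alpha_k\hat v^k,\qquad y^k=(1-\theta_k)z^k+\theta_kx^k. \tag{4.5}$$

Let $e_0=\|x^0-y^0\|_0/(1-\theta_0)$ and $e_k=\|x^k-z^k\|_k$ for $k\ge1$. Then

$$\|x^k-y^k\|_k=(1-\theta_k)e_k\quad\text{for }0\le k\le K. \tag{4.6}$$

Finally, define

$$\lambda_k=\frac{\theta_k}{\rho_k},\qquad g_k=\frac{G^2-\|b^k\|^2}2,\qquad V_k=\Phi(y^k)-F^*+\frac{\theta_k}2e_k^2-\lambda_kg_k.$$

Note that $0\le g_k\le G^2/2$.

**LEMMA 4.2.** *For $0\le k\le K$,*

$$\|r(y^k)\|\le2G\lambda_k, \tag{4.7}$$

$$F(\bar u^k)-F^*\le V_k+\tfrac52G^2\lambda_k. \tag{4.8}$$

*For $1\le k\le K$,*

$$V_k\le(1-\alpha_k)(\Phi(y^{k-1})-F^*)+\frac{\theta_k}2\|x^{k-1}-z^k\|_k^2-\lambda_kg_{k-1}+2G^2\theta_k\lambda_{k-1}(1+\tau\theta_{k-1}). \tag{4.9}$$

*Proof.* We show by induction that

$$r(y^k)=\lambda_k(b^k-c^k)\quad\text{for some }c^k\text{ with }\|c^k\|\le G,$$

which implies (4.7). For $k=0$, take $c^0=b^0$. For $k\ge1$, let $\xi=(1-\theta_k)(1-\alpha_k)\lambda_{k-1}$. By (C1) and (4.4),

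$$0\le\xi\le\tau(1-\theta_k)\lambda_k\le\lambda_k.$$

Since $r(\hat v^k)=0$, equation (4.5) and Step 4 give

$$r(y^k)=\xi(b^{k-1}-c^{k-1})+\lambda_k(b^k-b^{k-1})=\lambda_kb^k-\big\{\xi c^{k-1}+(\lambda_k-\xi)b^{k-1}\big\}.$$

Thus $c^k$ can be taken as a convex combination of $c^{k-1}$ and $b^{k-1}$, which completes the induction.

The Lipschitz property gives $F(\bar u^k)\le\Phi(y^k)+G\|r(y^k)\|$. Combining this with (4.7) and $g_k\le G^2/2$ proves (4.8).

To prove (4.9), apply (4.2) with $x=z^k$ and multiply by $\theta_k$. By convexity, $\Phi(y^k)-\Phi(z^k)\le\theta_k(\Phi(x^k)-\Phi(z^k))$. Also,

$$\theta_k\langle b^k,r^k\rangle=\lambda_k\langle b^k,b^k-b^{k-1}\rangle\ge\lambda_k(g_{k-1}-g_k).$$

Therefore

$$V_k\le\Phi(z^k)-F^*+\frac{\theta_k}2\|x^{k-1}-z^k\|_k^2-\lambda_kg_{k-1}+\theta_kG\|r(z^k)\|+\frac{\theta_k\rho_k}2\|r(z^k)\|^2.$$

Convexity gives $\Phi(z^k)-F^*\le(1-\alpha_k)(\Phi(y^{k-1})-F^*)$. Since $\|r(z^k)\|\le2G\lambda_{k-1}$ and $\rho_k\lambda_{k-1}\le\tau\theta_{k-1}$, we obtain (4.9). $\square$

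## 5. Nonergodic convergence analysis.

For the fixed solution $u^*$, define

$$R=[x^0-\hat u^*]\qquad\text{and}\qquad Z=\rho_0^2R^2+25G^2.$$

**THEOREM 5.1.** *For any parameters satisfying (C1)–(C3) with $\tau=1+\gamma$ and $0<\gamma\le1/16$, and for every $K\ge1$, Algorithm 1 satisfies*

$$F(u^K)-F^*\le\omega\big(12\gamma\sqrt Z\big)+\frac{2Z}{\rho_K}\qquad\text{and}\qquad\|w^K-Bu^K\|\le\frac{2G}{\rho_K}. \tag{5.1}$$

*Proof.* The second inequality follows from Step 4 and the bound $\|b^k\|\le G$. For the first, let $\varepsilon=12\gamma\sqrt Z$ and $\omega=\omega(\varepsilon)$. We may assume that $\omega<\infty$.

Set $n=\lfloor1/(4\gamma)\rfloor$ and $\theta=1/n$. Since $n\ge4$,

$$4\gamma\le\theta\le\min\{5\gamma,\ 1/4\}.$$

Consequently,

$$\tau(1-\theta)\le1-\frac\theta2,\qquad\frac1\tau\ge1-\frac\theta4,\qquad\tau^n\le e^{1/4}<\frac43. \tag{5.2}$$

We use the weights

$$\theta_k=\frac1{\min\{n,\ K-k+1\}},\qquad0\le k\le K,$$

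which satisfy (4.4). Let $m=\max\{0,K-n+1\}$. By (4.1),

$$V_0\le\frac{\theta_0\rho_0R^2}{2(1-\theta_0)^2}. \tag{5.3}$$

*The indices $k\le m$.* Suppose that $K\ge n-1$, so that $\theta_k=\theta$ for $k\le m$. We choose the $\alpha_k$ so that

$$V_k\le\omega+Z\lambda_k\quad\text{for }0\le k\le m. \tag{5.4}$$

For $k=0$, this follows from (5.3) and $\theta\le1/4$. Let $1\le k\le m$, and assume (5.4) at $k-1$. Write

$$\lambda=\lambda_{k-1},\qquad U=\omega+Z\lambda,\qquad D=[y^{k-1}-\hat v^k],$$

and choose

$$\alpha_k=\alpha:=\frac{\theta Z\lambda}{2U}\le\frac\theta2.$$

By (4.1), (4.5), and (4.6),

$$\|x^{k-1}-z^k\|_k\le(1-\theta)\sqrt\tau\,e_{k-1}+\theta\cdot\frac{\alpha\sqrt{\rho_k}\,D}{\theta}.$$

Convexity of the square and the first inequality in (5.2) then give

$$\frac\theta2\|x^{k-1}-z^k\|_k^2\le(1-\alpha)\frac\theta2e_{k-1}^2+\frac{\rho_k}2\alpha^2D^2.$$

Since $\lambda_k\ge\lambda/\tau\ge(1-\theta/4)\lambda$, we also have

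$$-\lambda_kg_{k-1}\le-(1-\alpha)\lambda g_{k-1}+\tfrac18G^2\theta\lambda.$$

Insert these two bounds in (4.9). Because $\frac18+2(1+\tau\theta)<3$, the result is

$$V_k\le(1-\alpha)V_{k-1}+\frac{\rho_k}2\alpha^2D^2+3G^2\theta\lambda. \tag{5.5}$$

The growth of $F$ is used to bound $D$. By (2.1), (4.8), and the induction hypothesis,

$$\varepsilon\,d(\bar u^{k-1})\le U+\tfrac52G^2\lambda+\omega\le2U.$$

The pair $y^{k-1}$ differs from the feasible pair associated with $\bar u^{k-1}$ by $(0,r(y^{k-1}))$. Hence (4.7) gives $D\le2U/\varepsilon+2G\lambda$. Using $\theta\le5\gamma$, $\theta\le1/4$, and $G\le\sqrt Z/5$, we obtain

$$\alpha D\le\lambda\Big(\frac{\theta Z}\varepsilon+\theta G\Big)\le\Big(\frac5{12}+\frac1{20}\Big)\lambda\sqrt Z=\frac7{15}\lambda\sqrt Z.$$

Since $\rho_k\lambda\le\tau\theta$, it follows that

$$\frac{\rho_k}2\alpha^2D^2\le\frac{17}{32}\cdot\frac{49}{225}\,\theta Z\lambda\le\frac18\theta Z\lambda.$$

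Also $3G^2\le Z/8$. Thus (5.5) yields

$$V_k\le U-\alpha U+\tfrac14\theta Z\lambda=\omega+\Big(1-\frac\theta4\Big)Z\lambda\le\omega+Z\lambda_k.$$

This proves (5.4).

*The indices $m<k\le K$.* Here $K\ge1$ is arbitrary, and we take $\alpha_k=0$, so that $z^k=y^{k-1}$. The weights satisfy

$$\theta_k=\frac{\theta_{k-1}}{1-\theta_{k-1}},\qquad\theta_{k-1}\le\frac12,\qquad\tau(1-\theta_{k-1})\le1.$$

It follows from (C1) that $\lambda_k\ge\lambda_{k-1}$, and from (4.1) and (4.6) that

$$\theta_k\|x^{k-1}-z^k\|_k^2\le\tau\theta_k(1-\theta_{k-1})^2e_{k-1}^2\le\theta_{k-1}e_{k-1}^2.$$

Hence (4.9) gives

$$V_k\le V_{k-1}+\frac{4G^2\theta_k\theta_{k-1}}{\rho_{k-1}}.$$

By (C1) and (5.2), $\rho_j\ge\frac34\rho_K$ for $m\le j\le K$. Moreover,

$$\sum_{k=m+1}^K\theta_k\theta_{k-1}\le\sum_{j=1}^\infty\frac1{j(j+1)}=1.$$

Therefore $V_K\le V_m+16G^2/(3\rho_K)$. Since $\theta_K=1$, the final comparison point is the iterate itself: $y^K=x^K$. By (4.8),

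$$F(u^K)-F^*\le V_m+\frac{8G^2}{\rho_K}\le V_m+\frac Z{3\rho_K}.$$

If $K\ge n-1$, then (5.4) gives $V_m\le\omega+Z/(3\rho_K)$. Otherwise $m=0$ and $\theta_0\le1/2$, and (5.3) gives $V_0\le\rho_0R^2\le4Z/(3\rho_K)$. In both cases (5.1) follows. $\square$

*Remark 5.2.* The proof does not use the optimality of the points in $X^*$. It remains valid if $X^*$ is replaced by any nonempty closed convex set $X$, and $F^*$ by any finite upper bound for $F$ on $X$, with $d$, $\omega$, and $R$ defined accordingly. For example, $X$ may consist of the true image. Then (2.1) is a stable recovery estimate of the kind studied in [7].

We first apply the theorem to sharp minima.

**THEOREM 5.3.** *Suppose that $F(u)-F^*\ge\mu d(u)$ for all $u$, where $\mu>0$. If*

$$0<\gamma\le\min\Big\{\frac1{16},\ \frac\mu{12\sqrt Z}\Big\},$$

*then continuation satisfies*

$$\mu\,d(u^k)\le F(u^k)-F^*\le\frac{2Z}{\rho_0}(1+\gamma)^{-k}\quad\text{for all }k\ge1.$$

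*If $\rho_0R\le G$ and $\kappa=G/\mu$, then $\gamma=\min\{1/16,\ 1/(62\kappa)\}$ is admissible.*

*Proof.* We have $\omega(\varepsilon)=0$ for $\varepsilon\le\mu$, so the first claim follows from Theorem 5.1. For the second, $12\sqrt Z\le12\sqrt{26}\,G<62G$. $\square$

For growth of higher order, the factor $\tau$ can be chosen from the iteration budget alone.

**THEOREM 5.4.** *Fix $\rho_0$, $Q$, the starting guess, and a number $s>1$. For each sufficiently large $K$, run $K$ iterations of continuation with $\tau=K^{s/K}$. If $F$ has growth of order $p>1$ and $p/(p-1)\le s$, then*

$$F(u^K)-F^*\le\frac1{\mu^{1/(p-1)}}\Big(\frac{24s\sqrt Z\log K}K\Big)^{p/(p-1)}+\frac{2Z}{\rho_0K^s} \tag{5.6}$$

*and $d(u^K)=\mathcal O\big((\log K/K)^{1/(p-1)}\big)$. The choice $s=2$ serves for all $p\ge2$.*

*Proof.* For large $K$, we have $\gamma\le2s\log K/K\le1/16$ and $12\gamma\sqrt Z\le\mu r_0^{p-1}$. Since $\rho_K=\rho_0K^s$, Theorem 5.1 and Proposition 2.1 give (5.6).

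The right side of (5.6) tends to zero. By (2.3), $d(u^K)<r_0$ for large $K$, and (2.2) gives the distance estimate. $\square$

If the budget is unknown, repeating the run with $K=2^j$ changes the total work by only a constant factor. For image reconstruction, Proposition 2.2 and Theorem 5.4 give the following result.

**COROLLARY 5.5.** *Assume (1.2), with $\phi$ convex and Lipschitz and $X^*$ nonempty. Run $K$ iterations of BOS with a fixed positive $\delta\ge\|A\|^2$ and penalties $\rho_k=\rho_0K^{2k/K}$. Under part 1 or 2 of Proposition 2.2,*

$$F(u^K)-F^*=\mathcal O\Big(\frac{\log^2K}{K^2}\Big)\qquad\text{and}\qquad\|u^K-u^*\|=\mathcal O\Big(\frac{\log K}K\Big).$$

*Under part 3, $F(u^K)-F^*=\mathcal O(K^{-1-c})$ for some $c>0$ depending on the problem.*

## 6. Lower bounds.

All the examples have one unknown $u\in\mathbb C$. For $0<\sigma\le1$, let

$$Bu=(u,\sigma u),\qquad\phi(w_1,w_2)=|w_2|,\qquad H=0, \tag{6.1}$$

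so that $G=1$ and $F(u)=\sigma|u|+h(u)$. In each example, $X^*=\{0\}$ and $F^*=0$. We measure distances with $Q=0$, so $d(u)=\sqrt{1+\sigma^2}\,|u|$.

In this section, Steps 2–4 are run with arbitrary $\rho_k>0$ and $P_k=\delta_k\ge0$. Conditions (C1) and (C2) are not imposed. Each example is fixed before the parameters are selected, so the bounds apply to adaptive rules.

We start with $w_1^0=u^0$ and $b_1^0=0$. Then $w_1^k=u^k$ and $b_1^k=0$ for all $k$, and from now on $w^k$ and $b^k$ denote the second components. Let $\nu_k=\delta_k+\rho_k$, and let $\Pi$ be the projection onto the closed unit disk. The iteration reduces to

$$\sigma(b^{k-1}+\rho_kw^{k-1}-\rho_k\sigma u^k)-\nu_k(u^k-u^{k-1})\in\partial h(u^k), \tag{6.2}$$

$$b^k=\Pi(b^{k-1}-\rho_k\sigma u^k),\qquad w^k=\sigma u^k+\rho_k^{-1}(b^k-b^{k-1}). \tag{6.3}$$

First take $h=0$. The minimum is sharp, with $\mu=\sigma/\sqrt{1+\sigma^2}$ and $\kappa=1/\mu$.

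**THEOREM 6.1.** *Let $h=0$, $u^0=1$, $w^0=0$, and $b^0=\mathrm i$. Suppose that $0<q<1\le t$ and*

$$F(u^k)-F^*=\mathcal O(q^k),\qquad\delta_k+\rho_k=\mathcal O(t^k).$$

*Then $qt\ge1$ or $q^2t\ge1-\kappa^{-2}$. In particular:*

1. *If the parameters are bounded, then $q\ge\sqrt{1-\kappa^{-2}}$.*
2. *If $q\le1-\kappa^{-2}$, then $t\ge1/q$.*

*Proof.* Define $J_k=\mathrm{Im}\big(\overline{u^k}\,b^k\big)$, so that $J_0=1$. By (6.2),

$$(\nu_k+\rho_k\sigma^2)u^k=\nu_ku^{k-1}+\sigma(b^{k-1}+\rho_kw^{k-1}). \tag{6.4}$$

Since $-b^{k-1}$ is a subgradient of $|\cdot|$ at $w^{k-1}$, the number $w^{k-1}$ is a real multiple of $b^{k-1}$. By (6.3),

$$b^k=\eta_k(b^{k-1}-\rho_k\sigma u^k)\quad\text{with }0<\eta_k\le1,$$

and we can take $\eta_k=1$ whenever $|b^k|<1$. Hence

$$J_k=\eta_k\,\mathrm{Im}\big(\overline{u^k}\,b^{k-1}\big)=\frac{\eta_k\nu_k}{\nu_k+\rho_k\sigma^2}J_{k-1}. \tag{6.5}$$

In particular, $J_k>0$ for all $k$.

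Suppose that $qt<1$. By (6.3), $\rho_k|w^k|$ is the distance from $b^{k-1}-\rho_k\sigma u^k$ to the unit disk. Therefore $|w^k|\le\sigma|u^k|=\mathcal O(q^k)$. Solving (6.4) for $b^{k-1}$ shows that $b^k=\mathcal O((qt)^k)$, which tends to zero. Thus $\eta_k=1$ for large $k$.

Since $\nu_k\ge\rho_k$, it now follows from (6.5) that $J_k\ge c(1+\sigma^2)^{-k}$ for some $c>0$. On the other hand,

$$J_k\le|u^k|\,|b^k|=\mathcal O\big((q^2t)^k\big).$$

We conclude that $q^2t\ge(1+\sigma^2)^{-1}=1-\kappa^{-2}$.

Part 1 is the case $t=1$. In part 2, the second alternative also implies $qt\ge1$. $\square$

For this example, $R=1$. By Theorem 5.3, continuation with $\rho_0=1$ and $\delta_k=0$ attains $q=1/t=(1+1/(62\kappa))^{-1}$. For large $\kappa$, part 2 shows that this convergence factor cannot be obtained with a smaller exponential growth rate of the parameters. Part 1 applies in particular to BOSVS without a proximal term in $w$, since its stepsizes are bounded and its penalty is fixed.

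Next we consider growth of order $p$. For $p>1$, let

$$h(u)=|u|^p/p,\qquad a=\sigma^{1/(p-1)},\qquad\chi=2^{-1/(p-1)}.$$

Then (2.2) holds globally with $\mu=2^{-p/2}/p$, independently of $\sigma$. For $p=1$, let $h$ be the indicator of the unit disk, and set $a=\chi=1$.

In both cases we start from $u^0=a$, $w^0=0$, and $b^0=1$, so that $R=a\le1$. By symmetry under conjugation, the iterates are real. For real $v$ and real $g\in\partial h(v)$,

$$v>a\ \Rightarrow\ g\ge\sigma,\qquad v<a\ \Rightarrow\ g\le\sigma,\qquad v<\chi a\ \Rightarrow\ g\le\sigma/2. \tag{6.6}$$

**LEMMA 6.2.** *For these examples, if $\sigma a\sum_{j=1}^k\rho_j\le1/2$, then*

$$\chi a\le u^k\le a,\qquad w^k=0,\qquad b^k=1-\sigma\sum_{j=1}^k\rho_ju^j\in[\tfrac12,1].$$

*Proof.* The claim holds for $k=0$. Assume it at $k-1$, and let $b'=b^{k-1}-\rho_k\sigma u^k$. By (6.2),

$$g:=\sigma b'-\nu_k(u^k-u^{k-1})\in\partial h(u^k).$$

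If $u^k>a$, then $g<\sigma$, contrary to (6.6). Thus $u^k\le a$, and the hypothesis gives $b'\ge1/2$. If $u^k<\chi a$, then $g>\sigma/2$, again contrary to (6.6).

Hence $\chi a\le u^k\le a$ and $b'\in[\frac12,1]$. By (6.3), $b^k=b'$ and $w^k=0$. $\square$

**THEOREM 6.3.** *The examples above have the following properties.*

1. *Let $p>1$, let $2\bar\rho K\ge1$, and choose $\sigma$ so that $\sigma a=1/(2\bar\rho K)$. For any $\delta_k\ge0$ and $0<\rho_k\le\bar\rho$, every convex combination $v$ of $u^0,\dots,u^K$ satisfies*
$$F(v)-F^*\ge\frac\chi{2\bar\rho K}\qquad\text{and}\qquad|v|\ge\frac\chi{(2\bar\rho K)^{1/p}}.$$

2. *Let $p\ge1$, $0<\gamma\le1/16$, and $\sigma=\chi\gamma/12$. For any $\delta_k\ge0$, any $0<\rho_0\le1$, and $\rho_k=\rho_0(1+\gamma)^k$, every iterate satisfies*
$$F(u^k)-F^*\ge\begin{cases}\dfrac\chi2\Big(\dfrac{\chi\gamma}{12}\Big)^{p/(p-1)}&\text{if }p>1,\\[2mm]\dfrac\gamma{24}&\text{if }p=1.\end{cases}$$

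*Proof.* In part 1, Lemma 6.2 gives $v\ge\chi a$. The claims follow from $F(v)\ge\sigma|v|$ and $\sigma a=a^p$.

In part 2, write $\tau=1+\gamma$, and let $m\ge0$ be the largest index with $\rho_ma\le1$. Then

$$\sigma a\sum_{j=1}^m\rho_j\le\frac{\sigma\tau}\gamma\le\frac12,$$

so $u^k\ge\chi a$ for $k\le m$.

For $k>m$, write (6.2) as

$$(\nu_k+\rho_k\sigma^2)(u^k-u^{k-1})=\sigma\big(b^{k-1}+\rho_k(w^{k-1}-\sigma u^{k-1})\big)-g,\qquad g\in\partial h(u^k).$$

We have $\rho_k|w^{k-1}-\sigma u^{k-1}|\le2\tau$. This follows from (6.3) when $k\ge2$, and from the starting values when $k=1$. If $u^k<a$, then $g\le\sigma$, so the right side is at least $-(2+2\tau)\sigma\ge-5\sigma$. Whether or not $u^k<a$, we obtain

$$\min\{u^k,a\}\ge\min\{u^{k-1},a\}-\frac{5\sigma}{\rho_k}.$$

Since $\sum_{k>m}1/\rho_k\le a\tau/\gamma$, the total decrease is at most $5\sigma a\tau/\gamma\le\chi a/2$. Hence $u^k\ge\chi a/2$ for all $k$, and $F(u^k)\ge\chi\sigma a/2$. $\square$

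Part 1 is a worst-case bound: the example depends on $K$, while $G$, the growth constant, and the bound on $R$ do not. For $p=2$, the same iterates arise from (1.2) with $A=1$, $f=0$, and stepsize $\delta_k+1$. The BOSVS stepsizes are at least 1 on this problem, because the Barzilai–Borwein quotient equals 1. Thus, for BOSVS without a proximal term in $w$, the ergodic orders $1/k$ and $1/\sqrt k$ cannot be improved uniformly, even for $A=1$.

Part 2 shows that the bias in Theorem 5.1 has the correct order for each $p>1$, however small the initial penalty. For $p=1$, the example has $Z\le26$ and sharpness modulus at least $\gamma/13$, and continuation fails to reach the solution. The threshold in Theorem 5.3 is therefore correct up to an absolute constant.

## 7. Conclusion.

For a Lipschitz regularizer and parameters satisfying (C1)–(C3), the objective error of each BOS iterate is at most a constant divided by the current penalty, plus a bias determined by the permitted rate of increase. Under growth conditions, geometric continuation therefore gives the unmodified iteration the exponents of restarted methods. The examples show that bounded parameters cannot achieve these rates in the worst case, even when they are chosen adaptively.

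The results have several limitations. Condition (C1) excludes the large upward jumps of an unrestricted Barzilai–Borwein stepsize. The estimates concern the primal iterates, and we do not claim that the multipliers converge. The constants have not been optimized, the subproblems are assumed to be solved exactly, and no numerical experiments are reported.

## REFERENCES

[1] B. Adcock, M. J. Colbrook, and M. Neyra-Nesterenko, *Restarts subject to approximate sharpness: A parameter-free and optimal scheme for first-order methods*, arXiv:2301.02268, 2023.

[2] D. Applegate, O. Hinder, H. Lu, and M. Lubin, *Faster first-order primal-dual methods for linear programming using restarts and sharpness*, Math. Program., 201 (2023), pp. 133–184.

[3] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.

[4] A. Chambolle and T. Pock, *A first-order primal-dual algorithm for convex problems with applications to imaging*, J. Math. Imaging Vision, 40 (2011), pp. 120–145.

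[5] S. H. Chan, X. Wang, and O. A. Elgendy, *Plug-and-play ADMM for image restoration: Fixed-point convergence and applications*, IEEE Trans. Comput. Imaging, 3 (2017), pp. 84–98.

[6] Y. Chen, W. W. Hager, M. Yashtini, X. Ye, and H. Zhang, *Bregman operator splitting with variable stepsize for total variation image reconstruction*, Comput. Optim. Appl., 54 (2013), pp. 317–342.

[7] M. J. Colbrook, *WARPd: A linearly convergent first-order primal-dual algorithm for inverse problems with approximate sharpness conditions*, SIAM J. Imaging Sci., 15 (2022), pp. 1539–1575.

[8] D. Davis and W. Yin, *Convergence rate analysis of several splitting schemes*, arXiv:1406.4834, 2014.

[9] J.-L. Goffin, *On convergence rates of subgradient optimization methods*, Math. Program., 13 (1977), pp. 329–347.

[10] W. W. Hager, M. Yashtini, and H. Zhang, *An $\mathcal O(1/k)$ convergence rate for the variable stepsize Bregman operator splitting algorithm*, SIAM J. Numer. Anal., 54 (2016), doi:10.1137/15100401X.

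[11] B. S. He, H. Yang, and S. L. Wang, *Alternating direction method with self-adaptive penalty parameters for monotone variational inequalities*, J. Optim. Theory Appl., 106 (2000), pp. 337–356.

[12] U. Jang, K. Sun, W. Yin, and E. K. Ryu, *ALiA: Adaptive linearized ADMM*, arXiv:2602.15000, 2026.

[13] A. Juditsky and Y. Nesterov, *Deterministic and stochastic primal-dual subgradient algorithms for uniformly convex minimization*, Stoch. Syst., 4 (2014), pp. 44–80.

[14] H. Li and Z. Lin, *Accelerated alternating direction method of multipliers: An optimal $O(1/K)$ nonergodic analysis*, arXiv:1608.06366, 2016.

[15] Z. Lin, M. Chen, and Y. Ma, *The augmented Lagrange multiplier method for exact recovery of corrupted low-rank matrices*, arXiv:1009.5055, 2010.

[16] Z. Lin, R. Liu, and Z. Su, *Linearized alternating direction method with adaptive penalty for low-rank representation*, in Advances in Neural Information Processing Systems 24, 2011.

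[17] K. Liu and J. Hu, *Sharp last-iterate objective bounds for Douglas–Rachford splitting*, arXiv:2612.01305, 2026.

[18] Q. Tran-Dinh and Y. Zhu, *Non-stationary first-order primal-dual algorithms with faster convergence rates*, arXiv:1903.05282, 2019.

[19] Y. Xu, M. Liu, Q. Lin, and T. Yang, *ADMM without a fixed penalty parameter: Faster convergence with new adaptive penalization*, in Advances in Neural Information Processing Systems 30, 2017.

[20] M. Zamani and F. Glineur, *Exact convergence rate of the last iterate in subgradient methods*, arXiv:2307.11134, 2023.

[21] X. Zhang, M. Burger, X. Bresson, and S. Osher, *Bregmanized nonlocal regularization for deconvolution and sparse reconstruction*, SIAM J. Imaging Sci., 3 (2010), pp. 253–276.
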